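# A data-independent operation bound for solving EVLCPs

Claude

*Autonomous unpublished manuscript*

> **Abstract:** An exact algorithm is developed for the extended vertical linear complementarity problem (EVLCP) with the row $\mathcal W$-property. It uses $(1+\kappa)^4N^{O(\log N)}$ arithmetic operations and comparisons, where $N$ is the number of complementary pairs and $\kappa$ is the handicap. The bound holds for arbitrary real data. It involves no starting point, tolerance, bit length or further condition number, and monotonicity is not assumed. A variant applies only $(1+\kappa)^4N^{O(1)}$ operations to the data, the remaining work being discrete. As a by-product, every EVLCP covered by the fixed-time model of Wei et al. is solved exactly within a quasi-polynomial number of operations that depends on its dimensions alone.

## 1 Introduction

Given $A_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$ $(j=0,1,\dots,s)$, the extended vertical linear complementarity problem (EVLCP) asks for $x\in\mathbb R^n$ with
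$$\min\{A_0x+q_0,\ A_1x+q_1,\ \dots,\ A_sx+q_s\}=0, \tag{1.1}$$
the minimum being taken componentwise. It contains the linear complementarity problem (LCP) and the vertical problem of Cottle and Dantzig [2]. It is uniquely solvable for all $q_j$ exactly when the matrices have the row $\mathcal W$-property [5].

Wei et al. [16] rewrite (1.1) with nested absolute values, following [7]. Under a singular value condition, they construct a dynamical model that reaches the exact solution in a time bounded independently of the initial point and of the $q_j$. A settling time, however, does not measure work. It can be shortened at will by raising a gain, and for fixed gains the bound in [16] diverges as the condition becomes tight. The computational question behind that model is whether (1.1) can be solved exactly in a small number of operations that does not depend on the magnitudes of the data.

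Combinatorial methods give such bounds for general P-matrix LCPs, but they are exponential [13]. Interior-point methods are polynomial in the dimension, the handicap $\kappa$ and the bit length [8]; see [3, 10] for recent work. For linear programming, the dependence on the right-hand side and the objective was removed in [14, 15], and a strongly polynomial algorithm has recently been announced [18]. Strongly polynomial bounds are also known for Markov decision processes and turn-based stochastic games with a fixed discount factor [6, 17]. Linear programs have $\kappa=0$, whereas for $\kappa>0$ the complementarity gap is not convex. We know of no earlier subexponential, data-independent bound for problems of bounded positive handicap, even when $s=1$.

We show that every EVLCP with the row $\mathcal W$-property can be solved exactly with
$$(1+\kappa)^4N^{O(\log N)},\qquad N=ns, \tag{1.2}$$
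operations. At any scaling of the variables, a short interior-point run determines which side of each pair is positive, but it is reliable only for the largest components of the scaled solution. A recursion turns this information into the complete complementarity pattern. The range of relevant scalings is unbounded, so we replace the logarithms of all tableau entries by short integers. The required generators are discovered during the run, and algebraic dependence limits their number.

Several ideas are borrowed. The Newton estimates are standard [8], and the replacement of reals by short integers is that of Frank and Tardos [4], applied here to logarithms. The recursion belongs to the line of Parys's algorithm for parity games [12]. Its use of two masses with a growing product, and of one call with unchanged masses at a pivot, follows the quasi-polynomial algorithm for mean-payoff games [11], which we cite from memory. The version needed here is proved in full. We have not compared our method with that of [18], and no result of [11] or [18] is used.

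Section 2 collects preliminaries. Section 3 develops the algorithm, proves (1.2) and applies it to the class of [16]. Section 4 concludes.

**Notations.** An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. The Euclidean and spectral norms are written $\|\cdot\|$. The componentwise product is $u\circ v$, and $\mathbf 1$ is the all-ones vector. We put $t_\pm=\max\{\pm t,0\}$. When a sign vector is formed from a real vector, zero entries receive the sign $1$. Constants in $O(\cdot)$ are absolute, and we assume $N\ge2$.

## 2 Preliminaries

In this section we write (1.1) in terms of complementary pairs and state the results that will be cited.

**Definition 2.1.** The matrices $A_0,\dots,A_s$ have the *row $\mathcal W$-property* if $\min_jA_jx\le0\le\max_jA_jx$ implies $x=0$.

**Lemma 2.1** ([5]). *EVLCP (1.1) has a unique solution for all $q_0,\dots,q_s$ if and only if the row $\mathcal W$-property holds.*

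Let $w_j=A_jx+q_j$, $y_0=0$ and $y_s=w_s$. Introduce unknowns $y_1,\dots,y_{s-1}\in\mathbb R^n$ and put
$$u^j=w_{j-1}-y_{j-1},\qquad v^j=y_j-y_{j-1}\qquad(j=1,\dots,s). \tag{2.1}$$
The stacked vectors $z=(u,v)\in\mathbb R^{2N}$ form an affine space $\mathcal A$. Its direction space $\mathcal L$ is obtained by setting all $q_j=0$. Since $\min\{u^j,v^j\}=0$ means $y_{j-1}=\min\{w_{j-1},y_j\}$, problem (1.1) is equivalent to
$$z\in\mathcal A,\qquad z\ge0,\qquad u\circ v=0. \tag{2.2}$$
We index the coordinates by $z_{(i,1)}=u_i$ and $z_{(i,-1)}=v_i$, and write $\bar a$ for the partner of the index $a$.

**Definition 2.2.** The *handicap* is the least $\kappa\ge0$ such that, for $k=1+4\kappa$,
$$\Phi(z):=\sum_{i=1}^N\big[k(u_iv_i)_+-(u_iv_i)_-\big]\ge0\qquad\text{for all }z\in\mathcal L. \tag{2.3}$$

For an LCP this is the usual $P_*(\kappa)$ condition [8].

**Lemma 2.2.** *Under the row $\mathcal W$-property, the parametrization (2.1) is injective, $\dim\mathcal L=N$ and $\kappa<\infty$. For each $\sigma\in\{\pm1\}^N$, exactly one $z^\sigma\in\mathcal A$ vanishes at all indices $(i,-\sigma_i)$.*

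*Proof.* Let all $q_j=0$ and $u\circ v\le0$. Componentwise, $y_{j-1}$ lies between $w_{j-1}$ and $y_j$. Hence $\min_jw_j\le y_0=0\le\max_jw_j$. Thus $x=0$, and then all $y_j=0$. This gives injectivity and the nonsingularity of the system defining $z^\sigma$. It also shows that $\sum_i(u_iv_i)_+$ has a positive minimum on the unit sphere of $\mathcal L$, so $\kappa<\infty$. ∎

Write $Q(z)=u^\top v$. If (2.3) holds for some $k\ge1$, then
$$\sum_a z_{\bar a}z'_a\le k\big(Q(z)+Q(z')\big)\qquad\text{whenever }z,z'\ge0,\ z-z'\in\mathcal L. \tag{2.4}$$
Indeed, apply $k(\xi-\eta)_+-(\xi-\eta)_-\le k\xi-\eta$ with $\xi=u_iv_i+u_i'v_i'$ and $\eta=u_iv_i'+u_i'v_i$, and sum over $i$.

A *tableau* $T$ consists of a set $F$ of $N$ nonbasic indices and a description of $\mathcal A$ by equations
$$z_a=T_{a0}+\sum_{b\in F}T_{ab}z_b\qquad(a\notin F). \tag{2.5}$$
The set $F$ need not contain one index from each pair. By Cramer's rule, every entry is, up to sign, a quotient of two maximal minors of the $(2N+1)\times(N+1)$ matrix of the map $(x,y_1,\dots,y_{s-1},1)\mapsto(z,1)$.

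**Lemma 2.3** ([9]). *Given $g\in\mathbb Q^r$ and a rational $0<\theta<1$, one can find in polynomial time an integer $1\le q\le2^{r^2}\theta^{-r}$ and $\nu\in\mathbb Z^r$ with $\|qg-\nu\|_\infty\le\theta$.*

**Lemma 2.4** ([1]). *There is a deterministic algorithm which, for every $\ell_\infty$-contraction $G$ of $[0,1]^N$, finds $p$ with $\|G(p)-p\|_\infty\le\epsilon$ using $O(N^2\log(1/\epsilon))$ evaluations of $G$.*

Lemma 2.4 bounds only the number of evaluations.

## 3 The data-independent algorithm for EVLCP

We begin with an auxiliary *sign problem*. A nonempty set $I\subseteq\{1,\dots,N\}$, signs $\sigma_i^*$ and real numbers $c_i$ with $|c_i|\le D$ $(i\in I)$ are hidden. Only $N$ and $D\ge2$ are known. For $p\in\mathbb R^N$ and $i\in I$ define
$$h_i(p)=c_i-\sigma_i^*p_i,\qquad f(p)=\max_{i\in I}h_i(p),\qquad d_i(p)=f(p)-h_i(p),$$
and let $Z(p,t)=\{i\in I:d_i(p)\le t\}$. A vector $\sigma\in\{\pm1\}^N$ is *right* on a subset of $I$ if it agrees there with $\sigma^*$.

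A query $p\in\mathbb Z^N$ is answered by a sign vector. The answer is *valid* if it is right on $Z(p,2000)$. The task is to find a vector that is right on $I$. Directly from the definitions,
$$Z(p',t)\subseteq Z(p,t+2\|p'-p\|_\infty),\qquad \sigma_i^*(p_i'-p_i)\ge f(p)-f(p')-d_i(p). \tag{3.1}$$

The algorithm carries *masses* $m_i(\pm1)>0$ whose product $m_i(1)m_i(-1)$ does not depend on $i$. For $Y\subseteq I$ put $m(Y)=\sum_{i\in Y}m_i(\sigma_i^*)$, and call $Y$ *heavy* if $m(Y)>2/3$. The masses *t-tilted by* $\sigma$, or simply *tilted*, are
$$m_i^\sigma(\sigma_i)=\tfrac34m_i(\sigma_i),\qquad m_i^\sigma(-\sigma_i)=\tfrac32m_i(-\sigma_i).$$
Tilting multiplies the product by $9/8$. If $m(Y\cup H)\le1$, $H$ is heavy and $\sigma$ is right on $Y\cap H$, then
$$m^\sigma(Y)\le\tfrac34m(H)+\tfrac32(1-m(H))\le1. \tag{3.2}$$
The same conclusion holds if $m(Y)\le1$ and $\sigma$ is right on $Y$, and it holds for every $\sigma$ if $Y$ is not heavy.

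Let $\delta_j=64^j$. We define three procedures, in which $\mathcal S$ is a nonempty set of sign vectors.

**Walk**$(p,j,m,\mathcal S,\nu)$. Repeat the following step $64^2\nu$ times, then return $p$.

- Call Sign$(p,j-2,m^\sigma)$ for every $\sigma\in\mathcal S$. In each coordinate where all outputs agree, move $p$ by $\delta_{j-2}$ in the common direction.

**List**$(p,j,m)$.

1. If $j\le1$, return the set containing the answer to the query $p$.
2. Let $p'=\text{Walk}(p,j,m,\{\mathbf 1\},32)$. Return $\{\operatorname{sign}(p'-p)\}\cup\text{List}(p',j-1,m)$.

**Sign**$(p,j,m)$.

1. If the product of the masses exceeds $1$, return in each coordinate a sign of least mass. Otherwise, if $j\le1$, return the answer to the query $p$.
2. Let $\mathcal S=\text{List}(p,j,m)$ and $p'=\text{Walk}(p,j,m,\mathcal S,15)$.
3. Let $\tau=\text{Sign}(p',j-1,m)$. Wherever $|p_i'-p_i|>7\delta_j$, overwrite $\tau_i$ by $\operatorname{sign}(p_i'-p_i)$.
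4. Return $\operatorname{sign}\big(\text{Walk}(p,j,m,\{\tau\},3)-p\big)$.

Assuming valid answers, we shall prove the following two statements for all $p$ and $m$.

- $(S_j)$ If $m(Z(p,66\delta_j))\le1$, then Sign$(p,j,m)$ is right on $Z(p,2\delta_j)$.
- $(L_j)$ Some member of List$(p,j,m)$ is right on $Z(p,31\delta_j)$ or on a heavy subset of $Z(p,66\delta_j)$.

**Lemma 3.1.** *Assume $(S_{j-2})$ and let $p'=\mathrm{Walk}(p,j,m,\mathcal S,\nu)$.*

*(i) Either $f(p')=f(p)-\nu\delta_j$, or $Z(p',2\delta_{j-1})$ is heavy.*

*(ii) If $m^\sigma(Z(p,(2\nu+1)\delta_j))\le1$ for some $\sigma\in\mathcal S$, then $f(p')\le f(p)$. If this holds for all $\sigma\in\mathcal S$, then $f(p')=f(p)-\nu\delta_j$.*

*Proof.* Put $\delta=\delta_{j-2}$ and consider a step from a point $\hat p$. If at least one output is right on $Z(\hat p,2\delta)$, then no $h_i$ in this set increases, so $f$ does not increase. Call the step *full* if all outputs are right on that set. A full step decreases $f$ by exactly $\delta$. Since no $h_i$ decreases by more than $\delta$, it increases no $d_i$.

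If all steps are full, the first alternative of (i) holds. Otherwise, consider the last step that is not full. By $(S_{j-2})$, the set $Z(\hat p,66\delta)$ is heavy. After that step its members have $d_i\le68\delta\le2\delta_{j-1}$, and the remaining steps preserve this. This proves (i).

By (3.1), every set $Z(\hat p,66\delta)$ met in the walk lies in $Z(p,(2\nu+1)\delta_j)$. Hence $(S_{j-2})$ gives (ii). ∎

**Theorem 1.** *There is a deterministic algorithm for the sign problem that uses $(2+\log D)^{O(\log N)}$ queries and operations, whatever the answers are. Its output is right on $I$ for every hidden triple $(I,\sigma^*,c)$ for which all answers received were valid.*

*Proof.* Fix such a triple. If the product of the masses exceeds $1$ and $m_i(\sigma_i^*)\le1$, then $\sigma_i^*$ has strictly smaller mass than its opposite. This settles the first case of Step 1 of Sign. Since $31\cdot64<2000$, both statements hold for $j\le1$. Let $j\ge2$ and argue by induction.

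To prove $(L_j)$, apply Lemma 3.1(i). If $f(p')=f(p)-32\delta_j$, then $\operatorname{sign}(p'-p)$ is right on $Z(p,31\delta_j)$ by (3.1). Otherwise $Z(p',2\delta_{j-1})$ is heavy. Either alternative of $(L_{j-1})$ then gives a member that is right on a heavy subset of $Z(p',66\delta_{j-1})\subseteq Z(p,66\delta_j)$.

To prove $(S_j)$, suppose $m(Z(p,66\delta_j))\le1$ and put $Y=Z(p,7\delta_j)$. By $(L_j)$ and (3.2), some $\sigma\in\mathcal S$ has $m^\sigma(Z(p,31\delta_j))\le1$. Lemma 3.1(ii) gives $f(p')\le f(p)$. By (3.1), every overwritten sign in $Y$ is therefore right.

If $f(p')=f(p)-15\delta_j$, then all signs in $Y$ are overwritten, so $\tau$ is right on $Y$. Otherwise $H=Z(p',2\delta_{j-1})$ is heavy. Since $Z(p',66\delta_{j-1})\subseteq Z(p,66\delta_j)$, statement $(S_{j-1})$ applies in Step 3, and $\tau$ is right on $Y\cap H$.

In both cases $m^\tau(Y)\le1$. By Lemma 3.1(ii), the last walk decreases $f$ by $3\delta_j$, and (3.1) yields $(S_j)$.

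Now run Sign$(0,J,m)$, where all masses equal $1/N$ and $J$ is least with $\delta_J\ge D$. Since $Z(0,2\delta_J)=I$, the output is right on $I$.

A call of Sign, together with its descendants having the same masses, makes $O(J)$ queries and $O(J^2)$ calls with tilted masses. The product of the masses exceeds $1$ after $O(\log N)$ tilts. This gives the stated cost. ∎

We next construct the procedure that will answer the queries. Let $k$ be an integer with $1\le k\le2^N$. Put $\varepsilon=2^{-c_0N}$, where $c_0$ is a sufficiently large absolute integer constant. Call a tableau *admissible* if its direction space satisfies (2.3), its entries are at most $4^N$ in absolute value, and $1/10\le\max_a|T_{a0}|\le1/3$.

**Lemma 3.2.** *From a tableau $\widetilde T$ one can compute, in $k^4N^{O(1)}$ operations, a sign vector $\sigma$ with the following property. Let $T$ be any admissible tableau with the same nonbasic indices whose entries are within $\varepsilon^2$ of those of $\widetilde T$. Let $\zeta$ solve the problem (2.2) defined by $T$. Then every index $a$ with $\zeta_a\ge\frac12\|\zeta\|_\infty$ has the form $(i,\sigma_i)$.*

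*Proof.* The computation uses only $\widetilde T$ and $k$. If it meets a singular linear system, it returns $\mathbf 1$. For the analysis, fix $T$ and $\zeta$ as in the statement. Write the affine spaces of $T$ and $\widetilde T$ as $z^0+\mathcal L$ and $\tilde z^0+\mathcal L'$, where $z^0,\tilde z^0$ are the constant columns padded with zeros.

*Step 1: regularization.* Let $R(u,v)=(u+\varepsilon v,v+\varepsilon u)$ and $\widetilde{\mathcal L}=R\mathcal L'$. The function $t\mapsto kt_+-t_-$ has slopes $1$ and $k$. So for $y\in\mathcal L$,
$$\Phi(Ry)\ge(1+\varepsilon^2)\Phi(y)+\varepsilon\|y\|^2\ge\varepsilon\|y\|^2.$$
If $y'\in\mathcal L'$ has the same nonbasic coordinates as $y$, then $\|y-y'\|\le N\varepsilon^2\|y\|$. Hence
$$|\Phi(Ry')-\Phi(Ry)|\le8kN\varepsilon^2\|y\|^2\le\varepsilon\|y\|^2.$$
Thus $\widetilde{\mathcal L}$ satisfies (2.3). Moreover, each $\tilde y\in\widetilde{\mathcal L}$ is within $3\varepsilon\|\tilde y\|$ of $\mathcal L$.

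*Step 2: two paths.* Set
$$\gamma=\frac1{4k},\quad t_0=(16kN)^{-2},\quad t_1=2^{-12N-1}t_0,\quad X=8kN\Big(\frac6{t_0}+3\Big),\quad h=\frac{\gamma}{10X}.$$
For $\chi\in\{0,1\}$ let $d=\mathbf 1-\chi\tilde z^0$, whose entries lie in $[1/2,3/2]$. Call $(z,t)$, with $0<t\le1$, *centered* if
$$z>0,\qquad z-\chi\tilde z^0-td\in\widetilde{\mathcal L},\qquad\|u\circ v-t\mathbf 1\|\le\gamma t.$$
The pair $(\mathbf 1,1)$ is centered.

Given a centered pair with $\|z\|_1\le X$, put $t'=(1-h)t$ and $\hat z=z-htd$. Since $z_a\ge3t/(4X)$, we have $\hat z>0$. The residual $r=t'\mathbf 1-\hat u\circ\hat v$ satisfies $\|r\|\le\gamma t+3htX\le2\gamma t'$. Solve
$$\hat v\circ\Delta u+\hat u\circ\Delta v=r,\qquad\Delta z\in\widetilde{\mathcal L}.$$
This system is nonsingular, since a nonzero homogeneous solution would violate (2.3).

We have $\Delta u_i\Delta v_i\le r_i^2/(4\hat u_i\hat v_i)$ and $\hat u_i\hat v_i\ge t'/2$. The positive products therefore sum to at most $2\gamma^2t'$. By (2.3),
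$$\|\Delta u\circ\Delta v\|_1\le2(1+k)\gamma^2t'\le\gamma t'.$$
Along the segment from $\hat z$ to $z'=\hat z+\Delta z$, all pair products are at least $(1-3\gamma)t'>0$. Hence $(z',t')$ is centered. The numbers $\Delta u_i/\hat u_i$ and $\Delta v_i/\hat v_i$ have sum at most $1$ and product at most $1/2$ in absolute value. It follows that $\|z'\|_1\le3X$.

Run $\chi$ repeats this step until $t\le t_\chi$ or $\|z\|_1>X$. This takes $O(k^4N^4)$ steps. If run 1 reaches $t\le t_1$, we use its last iterate. Otherwise we use the last iterate of run 0. In each pair, $\sigma$ selects the larger coordinate.

*Step 3: comparison with $\zeta$.* Both $X$ and $1/t_1$ are $2^{O(N)}$, with constants independent of $c_0$. By Step 1 and the choice of $c_0$, every iterate satisfies
$$z-\chi z^0-td'\in\mathcal L\qquad\text{for some }d'\text{ with }\|d'-d\|_\infty\le\tfrac14.$$

Suppose that $z-\zeta'-td''\in\mathcal L$, where $\zeta'\ge0$ is complementary and the entries of $d''$ lie in $[1/4,2]$. Put $M'=\|\zeta'\|_\infty$. Applying (2.4) with $z'=\zeta'+td''$ gives
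$$\sum_az_{\bar a}\zeta'_a+\frac t4\|z\|_1\le kNt(2M'+6). \tag{3.3}$$
If $\zeta_a'\ge M'/2>0$, then $z_{\bar a}\le4kNt(1+3/M')$. Since $z_az_{\bar a}\ge3t/4$, we obtain $z_a>z_{\bar a}$ provided that
$$16k^2N^2t(1+3/M')^2<3/4. \tag{3.4}$$

Let $M=\|\zeta\|_\infty$. The row of $T$ with the largest constant entry gives $(1+N4^N)M\ge1/10$, so $M\ge2^{-6N}$. In run 1, take $\zeta'=\zeta$ and $d''=d'$. If that run reaches $t\le t_1$, then (3.4) holds and we are done. If it does not, then (3.3) gives $M>6/t_0$.

In run 0, the choice $\zeta'=0$ shows that $\|z\|_1\le24kN\le X$. So this run ends with $t_0/2\le t\le t_0$. Now take $\zeta'=t\zeta$ and $d''=d'-z^0$. Then $M'=tM\ge3$, and (3.4) holds again. ∎

Theorem 1 needs a bound $D$, but the logarithms of the solution components can be arbitrarily large. The next two lemmas remove this obstacle.

**Lemma 3.3.** *There is an integer $r_0=O(N^2\log N)$ with the following property. Let $\alpha_1,\dots,\alpha_r$ be absolute values of nonzero entries of tableaux of $\mathcal A$. Suppose that no $\alpha_j$ is within a factor $2$ of a product $\prod_{l<j}\alpha_l^{e_l}$ with $e_l\in\{0,\pm1\}$. Then $r<r_0$.*

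*Proof.* Regard the $O(N^2)$ entries of the matrix mentioned after (2.5) as indeterminates. Then $\alpha_j=|P_j/P_j'|$ at the data, for suitable minors $P_j,P_j'$. For $S\subseteq\{1,\dots,r\}$ let
$$P_S=\prod_{j\in S}P_j\prod_{j\notin S}P_j'.$$
These polynomials have degree at most $r(N+1)$ and integer coefficients bounded by $K=((N+1)!)^r$. They involve at most $\mu=(r(N+1)+1)^{O(N^2)}$ monomials.

The $2^{2^r}$ sums over subfamilies of the $P_S$ thus take at most $(2^{r+1}K+1)^\mu$ polynomial values. For a suitable $r=r_0=O(N^2\log N)$, two of these sums coincide. This gives a nontrivial linear relation among the $P_S$ with coefficients in $\{0,\pm1\}$.

At the data, the numbers $|P_S|$ are nonzero. By hypothesis, any two of them differ by a factor greater than $2$. The largest term of the relation then exceeds the sum of the others, a contradiction. ∎

Fix the parameters
$$\beta=1+\varepsilon^3,\quad\Theta=\varepsilon^{-4},\quad W_1=(N+2)2^{N+1},\quad W=(N+1)(2W_1)^NW_1.$$

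**Lemma 3.4.** *Given positive numbers $\alpha_1,\dots,\alpha_r$ with $r<r_0$, there are a set of nonzero reals, called regular, a real-valued map $\lambda$ and an integer-valued map $\psi$ on this set, such that:*

*(i) $\alpha$ is regular if $|\alpha|$ is within a factor $2$ of some $\prod_j\alpha_j^{e_j}$ with $e_j\in\{0,\pm1\}$;*

*(ii) $|\lambda(\alpha)-\log_\beta|\alpha||\le1$ and $|\psi(\alpha)|\le2^{N^{O(1)}}$;*

*(iii) for regular $\xi_j$ and integers with $\sum_{j\ge1}|y_j|\le W$ and $|y_0|\le W\Theta$, the numbers*
$$y_0+\sum_jy_j\lambda(\xi_j)\qquad\text{and}\qquad y_0+\sum_jy_j\psi(\xi_j)$$
*are both positive, both negative or both zero;*

*(iv) regularity can be tested, and $\psi$ evaluated, in $N^{O(1)}$ operations.*

*Proof.* Put $\theta=1/(4W(r_0+1)^2)$ and $\bar q=2^{r_0^2}(2/\theta)^{r_0}$. Start from $g^1=(\log_\beta\alpha_j)_j$, and write $R_l=\|g^l\|_\infty$, with $R_1=0$ if $r=0$.

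While $R_l>\bar q\Theta/\theta$, apply Lemma 2.3 with tolerance $\theta/2$ to a rational approximation of $g^l/R_l$ of accuracy $\theta/(2\bar q)$. This gives $q\le\bar q$ and an integer vector $\nu^l$ with $\|qg^l/R_l-\nu^l\|_\infty\le\theta$. Set
$$\eta_l=R_l/q,\qquad g^{l+1}=g^l-\eta_l\nu^l.$$
Zero coordinates stay zero, and a largest coordinate becomes zero. So the process ends after $\ell\le r$ rounds. Put $\eta_{\ell+1}=1$ and $\rho_l=r_0R_l+\Theta$. The $\rho_l$ are nonincreasing. For $l\le\ell$ we have $R_{l+1}\le\theta\eta_l$ and $\Theta<\theta\eta_l$, and hence
$$\rho_{l+1}\le(r_0+1)\theta\eta_l. \tag{3.5}$$

Given $\alpha\ne0$, let $\tau_1=\log_\beta|\alpha|$. For $l=1,\dots,\ell+1$, let $d_l$ be the integer nearest to $\tau_l/\eta_l$, and put $\tau_{l+1}=\tau_l-d_l\eta_l$. Call $\alpha$ regular if $|\tau_l|\le\rho_l$ for all $l\le\ell+1$. In that case $|d_l|\eta_l\le2\rho_l$, and we define
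$$\lambda(\alpha)=\sum_{l=1}^{\ell+1}d_l\eta_l,\qquad\psi(\alpha)=\sum_{l=1}^{\ell+1}d_lU^{\ell+1-l},\qquad U=7W(r_0+1)\bar q\Theta/\theta.$$
Property (ii) is immediate.

In case (i), $\tau_1=e^\top g^1+\tau$ with $|\tau|\le\Theta$. Induction using (3.5) gives $d_l=e^\top\nu^l$ for $l\le\ell$ and $\tau_l=e^\top g^l+\tau$ for $l\le\ell+1$. So $\alpha$ is regular.

The two numbers in (iii) equal $\sum_lE_l\eta_l$ and $\sum_lE_lU^{\ell+1-l}$ for the same integers $E_l$. These satisfy $|E_l|\eta_l\le3W\rho_l$. By (3.5),
$$\sum_{j>l}|E_j|\eta_j\le3Wr_0(r_0+1)\theta\eta_l<\eta_l.$$
Also $|E_l|\le3U/7$. Both numbers therefore have the sign of the first nonzero $E_l$, or vanish if there is none.

For (iv), no logarithm is evaluated. Each of $g_j^l$, $\eta_l$, $\rho_l$ and $\tau_l$ is stored as a rational combination of $1$, the $\log_\beta\alpha_j$ and $\log_\beta|\alpha|$. The test stops as soon as some $|\tau_l|>\rho_l$, so the coefficients have $N^{O(1)}$ bits.

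To find the sign of such a combination, clear denominators and compare the corresponding product of integer powers of $\beta$, $\alpha_j$ and $|\alpha|$ with $1$. Repeated squaring does this in $N^{O(1)}$ operations. All required quotients are bounded by $2^{N^{O(1)}}$ and are approximated by bisection. ∎

For a vector $p=(p_0,p_1,\dots,p_N)$, write $p_{(i,\pm1)}=\pm p_i$. For a tableau whose nonzero entries are regular, put
$$\ell_{ab}=\psi(T_{ab})+p_b-p_a\qquad(a\notin F,\ b\in F\cup\{0\}), \tag{3.6}$$
with $\ell_{ab}=-\infty$ if $T_{ab}=0$. Let $L=\lceil\log_\beta2\rceil+4$. Then $2\le\beta^L\le3$ and $NL\le\Theta$.

**Lemma 3.5.** *Suppose $0\notin\mathcal A$. Given integers $p_1,\dots,p_N$, in $N^{O(1)}$ operations one finds either a nonzero tableau entry that is not regular, or a tableau $T$ and an integer $p_0$ with*
$$\ell_{ab}\le NL\quad(b\in F),\qquad\max_a\ell_{a0}=-2L.$$

*Proof.* Start from any tableau, and stop if a nonzero irregular entry appears. Process the $N$ nonbasic columns in turn. For the current column $j$, choose a row $i$ maximizing $\ell_{ij}$, and pivot on $(i,j)$ if $\ell_{ij}>0$. The new entries are
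$$T'_{ji}=\frac1{T_{ij}},\quad T'_{ai}=\frac{T_{aj}}{T_{ij}},\quad T'_{jb}=-\frac{T_{ib}}{T_{ij}},\quad T'_{ab}=T_{ab}-\frac{T_{aj}T_{ib}}{T_{ij}}.$$
Take logarithms and use $|\xi-\eta|\le2\max\{|\xi|,|\eta|\}$. By Lemma 3.4(ii) and (iii),
$$\ell'_{ji}\le L-\ell_{ij},\qquad\ell'_{ai}\le L+\ell_{aj}-\ell_{ij},\qquad\ell'_{jb}\le L+\ell_{ib}-\ell_{ij},$$
$$\ell'_{ab}\le L+\max\{\ell_{ab},\ \ell_{ib}+\ell_{aj}-\ell_{ij}\}.$$
Thus the new column is bounded above by $L$, and the bound on the columns already processed grows by at most $L$. Finally, the constant column is nonzero, so $p_0$ can be chosen as required. ∎

We can now state the algorithm. If $0\in\mathcal A$, it returns $z=0$. Otherwise it proceeds as follows for $k=1,2,4,\dots,2^N$.

1. Start with an empty list of numbers $\alpha_j$.
2. Construct $\psi$ for the current list. Run the algorithm of Theorem 1 with the bound $D=2^{N^{O(1)}}$ specified below. To answer a query $p$, obtain $T$ and $p_0$ from Lemma 3.5. Put $\widetilde T_{ab}=\operatorname{sign}(T_{ab})\beta^{\ell_{ab}}$ if $\ell_{ab}\ge-\Theta$, and $\widetilde T_{ab}=0$ otherwise. Answer with the vector given by Lemma 3.2.
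3. If a nonzero irregular entry is met, append its absolute value to the list and restart Step 2.
4. When a run finishes with output $\sigma$, compute $z^\sigma$. Return it if $z^\sigma\ge0$.

If no value of $k$ succeeds, the algorithm tries all $2^N$ sign vectors. The vector $x$ is recovered from $z$ by solving (2.1).

**Theorem 2.** *For every EVLCP with real data, the row $\mathcal W$-property and handicap $\kappa$, this deterministic algorithm finds the exact solution in $(1+\kappa)^4N^{O(\log N)}$ operations. It does not need to know $\kappa$.*

*Proof.* Any returned vector solves (2.2). By Lemmas 3.3 and 3.4(i), there are fewer than $r_0$ restarts for each $k$. By Theorem 1, the cost for a given $k$ is then $k^4N^{O(\log N)}$. It suffices to show that every $k$ with $1+4\kappa\le k\le2^N$ succeeds. The final enumeration then occurs only if $2^N<1+4\kappa$, and so it also obeys the bound.

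Fix such a $k$ and consider the completed run. Let $z^*\ne0$ be the solution, and let $I$ be the set of its nonzero pairs. For $i\in I$, let $(i,\sigma_i^*)$ be the index of the positive coordinate, and put $c_i^*=\log_\beta z^*_{(i,\sigma_i^*)}$. We construct a *bounded* vector $c'$ such that all answers in the run are valid for $(I,\sigma^*,c')$.

*Step 1: each wrong sign gives an infeasible system.* Suppose the answer to a query $p$ is wrong at $i\in I$. Let $T$ and the integers $\ell_{ab}$ be those computed for this query. Consider the following system in $P=(P_0,\dots,P_N)\in\mathbb R^{N+1}$:
$$\begin{aligned}
\lambda(T_{ab})+P_b-P_a&=\ell_{ab}&&\text{if }\ell_{ab}\ge-\Theta,\\
\lambda(T_{ab})+P_b-P_a&\le-\Theta&&\text{if }-\infty<\ell_{ab}<-\Theta,
\end{aligned} \tag{3.7}$$
$$c_j-\sigma_j^*P_j\le c_i-\sigma_i^*P_i+2000\qquad(j\in I). \tag{3.8}$$
We claim that it is infeasible for $c=c^*$.

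Suppose $P$ is a solution, and rescale each coordinate $z_a$ by $\beta^{P_0-P_a}$. All pair products are multiplied by $\beta^{2P_0}$, so (2.3) is preserved. The rescaled tableau has entries $T_{ab}\beta^{P_b-P_a}$.

By (3.7) and Lemma 3.4(ii), an entry with $\ell_{ab}\ge-\Theta$ is within a factor $\beta$ of $\widetilde T_{ab}$, and so differs from it by at most $3^N\varepsilon^3\le\varepsilon^2$. Every other entry has absolute value at most $\beta^{1-\Theta}\le\varepsilon^2$. By Lemma 3.5, the rescaled tableau is admissible.

By (3.8), the rescaled coordinate $(i,\sigma_i^*)$ of $z^*$ is at least $\beta^{-2000}\ge1/2$ times the largest one. Lemma 3.2 now says that the answer is right at $i$, a contradiction.

*Step 2: a short certificate.* Split the equations into pairs of inequalities. Each coefficient row in $P$ is integral and has $\ell_1$-norm at most $2$. By Farkas' lemma and Cramer's rule, infeasibility is certified by at most $N+2$ rows, with nonnegative integer multipliers at most $2^{N+1}$. The combination eliminates $P$ and yields a strict inequality
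$$\omega^\top c+y_0+\sum_{a,b}y_{ab}\lambda(T_{ab})<0 \tag{3.9}$$
that holds at $c=c^*$. Its coefficients are integers with
$$\|\omega\|_1\le2W_1,\qquad|y_0|\le W_1\Theta,\qquad\sum_{a,b}|y_{ab}|\le W_1.$$
These bounds do not involve the query $p$, because every right-hand side in (3.7) lies in $[-\Theta,\Theta]$.

*Step 3: replacing $\lambda$ by $\psi$.* Collect one inequality (3.9) for every wrong sign in the run. This finite strict system in $c$ has the solution $c^*$.

Suppose it became infeasible on replacing $\lambda$ by $\psi$. By Motzkin's theorem, a nonzero nonnegative combination of its inequalities would eliminate $c$ and have a nonnegative constant term. We may take an extreme such combination. It uses at most $N+1$ inequalities, with integer multipliers at most $(2W_1)^N$. By the choice of $W$ and Lemma 3.4(iii), the corresponding constant term with $\lambda$ is also nonnegative. This contradicts the feasibility of $c^*$.

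The system with $\psi$ is therefore feasible. It has at most $N$ unknowns and integer coefficients bounded by $2^{N^{O(1)}}$. Maximize a common slack, capped at $1$, and apply Cramer's rule. This gives a solution $c'$ with $\|c'\|_\infty\le D$, for an explicit $D=2^{N^{O(1)}}$ that depends only on $N$. This is the bound used by the algorithm.

*Step 4: conclusion.* Return to a wrong sign at $i$ in the answer to $p$. With $\psi$ in place of $\lambda$ and with $c=c'$, the multipliers of Step 2 still certify that (3.7)–(3.8) is infeasible. By (3.6), the point $P=(p_0,\dots,p_N)$ satisfies this version of (3.7). It must therefore violate (3.8), which means that $d_i(p)>2000$ for the hidden vector $c'$.

All answers are thus valid for $(I,\sigma^*,c')$. By Theorem 1, the output $\sigma$ is right on $I$. So $z^*$ vanishes at every index $(i,-\sigma_i)$, and Lemma 2.2 gives $z^\sigma=z^*$. ∎

The only superpolynomial cost is the choice and number of the queries. That part never sees the real data, and it can be replaced by any fixed-point algorithm for $\ell_\infty$-contractions.

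**Theorem 3.** *(i) The problems of Theorem 2 can be solved with $(1+\kappa)^4N^{O(1)}$ operations, not counting the work of choosing each query from the preceding sign answers. In particular, for given dimensions and a given bound $\kappa$ on the handicap, they are solved by an algebraic computation tree of that depth.*

*(ii) Suppose a deterministic algorithm finds $\epsilon$-approximate fixed points of $\ell_\infty$-contractions of $[0,1]^N$ with factor $1-\gamma$, using a number of evaluations and operations polynomial in $N$, $\log(1/\epsilon)$ and $\log(1/\gamma)$. Then the bound in (i) holds with all work counted.*

*Proof.* The proof of Theorem 2 applies to any algorithm for the sign problem with the guarantee of Theorem 1. We obtain one from a fixed-point algorithm by defining a map $G$ at the successively requested points $p^1,p^2,\dots$.

At $p=p^t$, let $\sigma$ be the answer at a nearest integer point. Define $G(p)$ as the coordinatewise projection of $p+\sigma$ onto the box
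$$\{y:\ \|y-p\|_\infty\le1,\ \ \|y-G(p^l)\|_\infty\le\|p-p^l\|_\infty\ \ (l<t)\}.$$
In each coordinate the defining intervals meet pairwise, so the box is nonempty. Whatever the answers are, $G$ extends to a nonexpansive map with $\|G(p)-p\|_\infty\le1$: extend each component as a 1-Lipschitz function and clip it to $[p_i-1,p_i+1]$.

If the answers are valid, then $f(G(p))\le f(p)-1$ at every requested point. To see this, fix $i\in I$ and consider the half-line $\{y_i:h_i(y)\le f(p)-1\}$. It contains $p_i+\sigma_i$. By induction and the 1-Lipschitz property of $f$, it meets every defining interval. It therefore contains the projection of $p_i+\sigma_i$ onto their intersection.

Put $X=4D$. The map $(1-1/X)G$ is a contraction of $[-X,X]^N$. Find a point $p$ with residual at most $1/4$, and let $y=G(p)$. Convexity of $f$ gives
$$f(y)+1\le f(p)\le(1-1/X)f(y)+D/X+1/4.$$
Hence $f(y)\le-2D$, so $\operatorname{sign}(y)$ is right on $I$. Since $\log X=N^{O(1)}$, Lemma 2.4 gives (i), and the assumed algorithm gives (ii). ∎

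**Remark 3.1.** Theorem 2 covers the class treated in [16]. Absorb the diagonal matrix $\Omega$ used there into $A_0$ and $q_0$, and put
$$B=A_s+\sum_{l=1}^s2^{s-l}A_{l-1},\qquad C_j=2^{s-j}A_{j-1}-\sum_{l>j}2^{s-l}A_{l-1}-A_s.$$
The condition of [16] then reads
$$\sigma_{\min}(B)>\sum_{j=1}^s2^{j-1}\|C_j\|, \tag{3.10}$$
where $\sigma_{\min}$ is the smallest singular value. It implies unique solvability for all $q_j$ [16], and hence the row $\mathcal W$-property. We may assume $C_s\ne0$. Otherwise the last two arguments of the minimum merge, which either preserves (3.10) or leaves a linear system.

On $\mathcal L$, put $Y_j=2^{s-j}(u^j+v^j)$ and $X_j=2^{s-j}(u^j-v^j)$. Telescoping in (2.1) gives
$$\sum_lY_l=Bx,\qquad X_j=C_jx+\sum_{l>j}Y_l.$$
Thus $\|X_j\|\le\sum_lG_{jl}\|Y_l\|$, where $G_{jl}=\|C_j\|/\sigma_{\min}(B)+1_{\{l>j\}}$.

Define $r_j=\|C_j\|+\sum_{l>j}r_l>0$. Then $\sum_jr_j$ is the right-hand side of (3.10). Consequently $Gr\le r$ and $\sum_j2^{j-1}G_{jl}\le2^{l-1}$. The Cauchy–Schwarz inequality yields
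$$\sum_j\frac{2^{j-1}}{r_j}\|X_j\|^2\le\sum_j\frac{2^{j-1}}{r_j}\|Y_j\|^2,\qquad\text{that is,}\qquad\sum_j\frac{(u^j)^\top v^j}{2^jr_j}\ge0.$$

Compute $\hat r_j$ by the same recursion, with the sum of absolute entries in place of the spectral norm. Then $r_j\le\hat r_j\le n^2r_j$. Dividing $u^j$ by $2^j\hat r_j$ gives an equivalent problem (2.2) with $1+4\kappa\le n^2$. Every EVLCP satisfying (3.10) is therefore solved exactly in $N^{O(\log N)}$ operations, however small the margin in (3.10) is.

**Remark 3.2.** Beyond (2.3) and $\dim\mathcal L=N$, uniqueness was used only to recover $z^*$ from $\sigma$. Consider a solvable $P_*(\kappa)$ LCP, possibly with many solutions, for which an integer $k$ with $1+4\kappa\le k\le2^N$ is known. The same proof shows that the computed $\sigma$ is right on the support of every solution. Such a problem is thus reduced to one linear feasibility problem in $k^4N^{O(\log N)}$ operations.

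## 4 Conclusions

For EVLCPs with the row $\mathcal W$-property and polynomially bounded handicap, the exact solution can be computed within a quasi-polynomial number of operations fixed by the dimensions alone. Only polynomially many operations need to involve the data.

We have not obtained an unconditional polynomial bound on the total work; Theorem 3 reduces that question to computing fixed points of $\ell_\infty$-contractions. The handicap can be exponentially large, so the general P-matrix LCP is not settled. The bounds concern unit-cost arithmetic, and no claim is made about intermediate bit lengths or practical speed.

## References

[1] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, STOC 2024.

[2] R. W. Cottle and G. B. Dantzig, A generalization of the linear complementarity problem, J. Combin. Theory 8 (1970).

[3] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.

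[4] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).

[5] M. S. Gowda and R. Sznajder, The generalized order linear complementarity problem, SIAM J. Matrix Anal. Appl. 15 (1994).

[6] T. D. Hansen, P. B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (2013).

[7] J. He and S. Vong, A new kind of modulus-based matrix splitting methods for vertical linear complementarity problems, Appl. Math. Lett. 134 (2022).

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, LNCS 538, Springer, 1991.

[9] A. K. Lenstra, H. W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982).

[10] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

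[11] OpenAI, preprint on deterministic quasi-polynomial-time mean-payoff games, 2026 (cited from memory).

[12] P. Parys, Parity games: Zielonka's algorithm in quasi-polynomial time, MFCS 2019.

[13] T. Szabó and E. Welzl, Unique sink orientations of cubes, FOCS 2001.

[14] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986).

[15] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996).

[16] Y. Wei, S. Lin, C. Chen, D. Yu and D. Han, A fixed-time stable dynamical model for solving EVLCPs, arXiv:2507.20652.

[17] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011).

[18] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.
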